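\documentclass{article}
\usepackage[textwidth=158mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thm-restate,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\bu}{\mathbf u}
\newcommand{\BOS}{\mathrm{BOS}}
\newcommand{\EOS}{\mathrm{EOS}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Supp}{\mathrm{Supp}}

\title{Transformers with Pairwise Summation:\\ A Logical Characterization beyond Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deterministic floating-point transformers without positional encodings generate only ultimately periodic sequences if attention adds its terms in sorted order or from left to right. We determine what they generate under pairwise summation, the textbook method that adds neighbours along a binary tree. Autoregression can still be eliminated: the $t$th token is defined by monadic second-order sentences about the positions of the ones in the binary expansion of $t$. Conversely, suppose that overflow saturates, or that the softmax denominator alone is summed in sorted order. Then, in each of the usual float formats, every sequence definable in this way is a letter-to-letter image of the output of a transformer with one uniform attention head. Thus rounding errors can produce the aperiodic Thue--Morse sequence, but never the Rudin--Shapiro sequence. When the decoder is given a prompt, every token that is ever generated appears within linearly many steps, and under the same two conventions some languages require that many. Halting and equivalence over all prompts are decidable.
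\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} generates text by repeatedly reading its own output. Ahvonen, Heiman, Kuusisto, Moreno and Selin \cite{source} recently showed that, over floats and without positional encodings, this recursion achieves very little. Every infinite output is ultimately periodic, and a logic with no recursion describes it exactly. They asked how autoregression and expressivity are related more generally.

Their theorem depends on a convention about addition. Float addition is not associative, and they add the terms of each attention sum in increasing order. The other common convention is to add from left to right \cite{nowak}. Either one turns the decoder into a finite-state machine. Parallel hardware, however, adds long lists along trees. The basic method of this kind is \emph{pairwise summation}, whose error bound grows logarithmically rather than linearly with the number of terms \cite{higham}. It keeps an unbounded number of partial sums apart, so the finite-state argument is lost even though the float format is fixed.

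In this paper, we characterize generation under pairwise summation. Throughout, transformers have a fixed float format, soft attention, no positional encodings and deterministic token generation. Our upper bounds hold for every format and every treatment of overflow. Our constructions of infinite sequences need the softmax denominator to stay finite, and we give them for two conventions. In \emph{saturating} arithmetic, all attention sums are pairwise and overflow returns the largest finite float. In \emph{mixed} arithmetic, overflow returns infinity and the denominator is summed as in \cite{source}, so that only the weighted sum of the values is pairwise.

In Section~\ref{sec:char}, we prove our main result. It uses \emph{support logic}, which is monadic second-order logic over the positions of the ones in the binary expansion of a number, with order and ultimately periodic predicates. A \emph{coding} is a letter-to-letter map. The \emph{standard} formats include binary16, bfloat16, binary32 and binary64.

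\begin{restatable}{theorem}{mainthm}\label{thm:main}
Fix a standard format with saturating or mixed arithmetic. The following are equivalent for an infinite sequence $\bu$ over a finite alphabet.
\begin{enumerate}
\item $\bu$ is a coding of an output sequence of an encoder--decoder transformer with pairwise summation.
\item $\bu$ is computed by an exponent automaton.
\item $\bu$ is definable in support logic.
\end{enumerate}
In (1), greedy decoding and a single non-zero attention head, which attends uniformly, suffice. The implications from (1) to (2) and (3) hold in every format and arithmetic.
\end{restatable}

The theorem places transformers inside the classical theory of automatic sequences \cite{as}. In particular, periodicity reappears as the price of getting the same output from binary and ternary summation trees.

\begin{restatable}{corollary}{maincor}\label{cor:main}
Every output sequence of a transformer with pairwise summation is $2$-automatic. In every standard format with saturating or mixed arithmetic, the Thue--Morse sequence is a coding of such an output. The Rudin--Shapiro sequence never is. A sequence that is generated both with pairwise and with ternary summation is ultimately periodic.
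\end{restatable}

In Section~\ref{sec:prompts}, we let the decoder start from a prompt, which includes the case of decoder-only transformers. A finite-state decoder gains nothing from generating more than a constant number of tokens. For pairwise summation, the correct bound is linear.

\begin{restatable}{theorem}{linearthm}\label{thm:linear}
For each transformer with pairwise summation there is a constant $C$ such that, after any prompt of length $m$, every token that is ever generated is among the first $Cm$ generated tokens. Conversely, in every standard format with saturating or mixed arithmetic, some such transformer recognizes a language for which every such transformer needs more than $m/3$ generated tokens on infinitely many prompts.
\end{restatable}

Although the decoder has unbounded memory, its generation can be fast-forwarded and verified.

\begin{restatable}{theorem}{decidethm}\label{thm:decide}
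Consider transformers with pairwise summation and a fixed encoder input. For each of them, the token in position $t$ after a prompt of length $m$ can be computed with $O(m+\log t)$ look-ups in fixed tables. Given two of them, $T$ and $T'$, and a regular set $R$ of prompts, it is decidable whether $T$ halts on some prompt in $R$, whether it halts on all of them, and whether $T$ and $T'$ generate the same output on all of them.
\end{restatable}

The upper bounds come from one short composition argument. Most of the work is in the direction from logic to transformers. The tree nodes there must perform float addition, which is commutative and monotone. Moreover, a partial sum is sealed before the transformer can find out where in the tree it lands. We use rounding ties to build a restricted kind of memory, and then show how to operate this memory without knowing the location of the next write.

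\paragraph{Related work.}
The closest work is \cite{source}, whose architecture and question we adopt. Li \& Cotterell \cite{licotterell} characterized fixed-precision decoders by a past temporal logic. Nowak et al.\ \cite{nowak} described left-to-right float attention by finite transition semigroups, which implies ultimate periodicity for that order. They also stressed that evaluation order is part of the model. Park et al.\ \cite{park} showed that non-associativity lets attention detect the order of tokens. An appendix of \cite{rotary} takes up blocked summation and a pairwise rule that splits each sum in the middle, which gives a different tree from the one studied here. Turing-completeness results such as \cite{perez,merrill,liwang} let the precision grow, or adapt the context window and positional encoding to the computation. To our knowledge, no earlier work characterizes the sequences generated under a tree order.

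Several of our tools are classical. Evaluating a finite operation along a padded binary tree is the idea of systolic tree automata \cite{csw}. Their infinite version has a decidable monadic theory \cite{montiperon}, and our upper bounds are in the same spirit. The parent function in Section~\ref{sec:converse} is that of Fenwick trees \cite{fenwick}. Yau et al.\ \cite{yau} used the same decomposition to run sequence models with non-associative aggregation.

\section{Preliminaries}

Positions are numbered from $0$. An \textbf{aligned block} is an interval of the form $[j2^e,(j+1)2^e)$ with $j,e\in\N$. The \textbf{exponents} of $t\in\N$ are the numbers $e_1>\dots>e_k$ such that $t=2^{e_1}+\dots+2^{e_k}$.

\subsection{Floating-point numbers}

A \textbf{format} has a precision $p$ and a largest exponent $E$. Its finite \textbf{floats} are the numbers $\pm s2^{e-p+1}$, where $s$ and $e$ are integers with $0\le s<2^p$ and $1-E\le e\le E$. It also contains $\pm\infty$ and NaN. We write $\Omega$ for the largest finite float. Operations round to the nearest float, and ties go to the even significand. Overflow either gives $\pm\infty$ or \textbf{saturates} at $\pm\Omega$. The exponential may be any fixed function on floats with $\exp(0)=1$. A format is \textbf{standard} if $p\ge4$ and $E\ge p+2$.

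\subsection{Pairwise summation}

Let $\oplus$ be any binary operation. The \textbf{pairwise sum} of $z_0,\dots,z_t$ is computed in rounds. Each round replaces the list by $z_0\oplus z_1,\ z_2\oplus z_3,\dots$, keeping an unpaired last term as it is, until one term remains. For float addition, trailing zeros do not affect the result, so neither do masked positions that contribute zero. In \textbf{ternary summation}, each round instead adds groups of three neighbours from left to right.

If $t$ has exponents $e_1>\dots>e_k$, then $[0,t)$ splits into consecutive aligned blocks of lengths $2^{e_1},\dots,2^{e_k}$, which we call the \textbf{blocks of $t$}. Let $B_1,\dots,B_k$ be their pairwise sums. Following the last term through the rounds shows that the pairwise sum of $z_0,\dots,z_t$ is
\begin{equation}\label{eq:spine}
B_1\oplus\bigl(B_2\oplus\cdots\oplus(B_k\oplus z_t)\cdots\bigr).
\end{equation}

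\subsection{Encoder--decoder transformers}

We use the architecture of \cite{source} with non-strict causal masking, a variant for which their periodicity theorem also holds. The decoder embeds tokens $y_0,y_1,\dots$ from a finite vocabulary $\Sigma$ as float vectors. It then applies finitely many layers, each consisting of masked self-attention, cross-attention and a two-layer $\ReLU$ network (MLP), with residual connections. Finally, a linear map and a fixed \textbf{token-generating function} turn the vector in position $t$ into the token \textbf{produced} there. In \textbf{greedy decoding}, this is the token with the largest coordinate.

In position $t$, a self-attention head computes scores $s_j$ and value vectors $v_j$ for $j\le t$ in the usual way. It then computes the weights
\[
w_j=\exp(s_j-\max\nolimits_i s_i)/D,\qquad\text{where } D \text{ is the sum of the numerators.}
\]
Its output is the coordinate-wise \emph{pairwise} sum of the rounded products $w_0v_0,\dots,w_tv_t$. The denominator $D$ is summed either pairwise or in increasing order. An \textbf{arithmetic} fixes this choice and the treatment of overflow. It is \textbf{saturating} if $D$ is pairwise and overflow saturates. It is \textbf{mixed} if $D$ is summed in increasing order and overflow gives $\pm\infty$.

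Once the encoder input is fixed, all other operations, including cross-attention, are functions of the vector in a single position. Nothing else about them matters for our upper bounds. For a given transformer, only finitely many such functions arise as the encoder input varies.

A \textbf{prompt} is a word $y_0\cdots y_{m-1}$ with $y_0=\BOS$. For $t\ge m$, the \textbf{generated} token $y_t$ is the one produced in position $t-1$. The \textbf{output sequence} on a given encoder input is $x_0x_1\cdots$, where $x_t=y_{t+1}$ and the prompt is $\BOS$ alone. It is convenient to let generation continue past the end token $\EOS$, so that a finite output is obtained by cutting at the first $\EOS$. The transformer \textbf{halts} on a prompt if it generates $\EOS$. It \textbf{accepts} the prompt if it generates a designated token before any $\EOS$. With the encoder input fixed, it \textbf{recognizes} the set of prompts that it accepts.

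\subsection{Logic}

The \textbf{support} $\Supp(t)$ of $t\in\N$ is the possibly empty structure whose universe is the set of exponents of $t$. It has the usual order and, for each ultimately periodic set $X\subseteq\N$, a unary predicate that holds of $e$ iff $e\in X$. \textbf{Support logic} is monadic second-order logic over these structures. A sequence $u_0u_1\cdots$ is \textbf{definable} in it if for each letter $a$ there is a sentence $\varphi_a$ such that $u_t=a$ iff $\Supp(t)\models\varphi_a$. Note that the logic has no relation saying that two exponents differ by one.

\subsection{Automata}

For $r\ge1$, let $\langle e\rangle_r=e$ if $e<r$ and $\langle e\rangle_r=r+(e\bmod r)$ otherwise. An \textbf{exponent automaton} of \textbf{modulus} $r$ is a deterministic finite automaton over $\{0,\dots,2r-1\}$ with an output letter for each state. It \textbf{computes} the sequence whose $t$th letter is the output of the state reached on $\langle e_1\rangle_r\cdots\langle e_k\rangle_r$, where $e_1>\dots>e_k$ are the exponents of $t$. The modulus can always be replaced by a multiple of itself.

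A sequence is \textbf{$k$-automatic} if a finite automaton computes its $t$th letter from the base-$k$ digits of $t$. The reading direction is immaterial \cite{as}.

\section{Characterizing the generated sequences}\label{sec:char}

We first show that the effect of an aligned block on the generation has a finite description. We then turn to the converse and to the consequences of the characterization.

\subsection{From transformers to automata}\label{sec:upper}

Fix a transformer and an encoder input. For a sufficiently large constant $\kappa$, a sum in increasing order is unchanged if all multiplicities are capped at $\kappa$ \cite{gnn}. In each layer, the \textbf{summary} of a list of positions consists of
\begin{itemize}
\item the multiset of their feature vectors, with multiplicities capped at $\kappa$, and
\item for each head, each query vector and all floats $M$ and $D$, the pairwise sums of the terms $\exp(s_j-M)$ and of the terms $(\exp(s_j-M)/D)\,v_j$.
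\end{itemize}
Let $Z$ be the finite set of all tuples of such tables, with one component per layer. Let $\oplus$ merge two elements of $Z$ entry by entry, using capped addition for the multisets and float addition for the rest. The summary of a list is then the pairwise $\oplus$-sum of the summaries of its positions. The summary of $0,\dots,t$ in a layer and the feature vector in position $t$ determine the self-attention output there: we read off the maximal score, then the denominator, and then the weighted sum.

The \textbf{context} $c_t\colon Z\to Z$ sends $z_t$ to the value of \eqref{eq:spine}, where the $B_i$ are the summaries of the blocks of $t$. It acts on each layer separately. The \textbf{state} in position $t$ is $(c_t,g_t)$, where $g_t$ is the token produced in position $t-1$ and $g_0=\BOS$. There are finitely many states. By induction over the layers, $c_t$ and $y_t$ determine the summary of position $t$ and the token produced there. We denote this pair by $\mathrm{step}(c_t,y_t)$, and extend $\mathrm{step}$ arbitrarily to a total function.

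The state in position $t$ does \emph{not} determine the state in position $t+1$, since a carry may merge any number of blocks. It does determine what happens inside an aligned block that starts at $t$. To express this, let the \textbf{letter} of a position be its token if it lies in the prompt, and $\square$ otherwise. A \textbf{behaviour} maps each state to a triple $(z,g,L)$, where $z\in Z$, $g\in\Sigma$ and $L$ is a list of distinct tokens. Let $\cB$ be the finite set of behaviours. The behaviours of the letters $a\in\Sigma$ and $\square$ are
\[
\beta_a(c,g)=(\mathrm{step}(c,a),\text{the empty list}),\qquad \beta_\square(c,g)=(\mathrm{step}(c,g),\text{the list } g).
\]
Write $c\cdot z$ for the context $z'\mapsto c(z\oplus z')$. If $\beta(c,g)=(z,g',L)$ and $\beta'(c\cdot z,g')=(z',g'',L')$, we define
\[
(\beta*\beta')(c,g)=(z\oplus z',\,g'',\,L''),
\]
where $L''$ is $LL'$ with all but the first occurrence of each token removed. The behaviour of a word of length $2^e$ is the pairwise $*$-sum of the behaviours of its letters.

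\begin{lemma}\label{lem:beh}
Suppose that an aligned block starts in state $(c,g)$ and its word of letters has behaviour $\beta$. Then $\beta(c,g)$ consists of the summary of the block, the token produced in its last position, and the tokens in its $\square$-positions in order of first occurrence. Moreover, $(c,g)$ and the letters determine all tokens in the block.
\end{lemma}
\begin{proof}
We use induction on the length of the block. Length one is the definition. Let the block be $[s,s+2^{e+1})$. The blocks of $s+2^e$ are those of $s$, followed by $[s,s+2^e)$. Hence the right half starts in state $(c\cdot z,g')$, where $z$ is the summary of the left half and $g'$ is the last token it produces. Both claims follow from the hypothesis for the two halves.
\end{proof}

\begin{lemma}\label{lem:upper}
In every format and arithmetic, each output sequence is computed by an exponent automaton.
\end{lemma}
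\begin{proof}
Since $g_0=\BOS$, we may give every position the letter $\square$. Let $\beta^{(e)}$ be the behaviour of $\square^{2^e}$. We have $\beta^{(e+1)}=\beta^{(e)}*\beta^{(e)}$ and $\cB$ is finite, so there is an $r$ such that $\beta^{(e)}$ depends only on $\langle e\rangle_r$. Define $\delta_e(c,g)=(c\cdot z,g')$, where $(z,g',L)=\beta^{(e)}(c,g)$. Applying Lemma~\ref{lem:beh} to the blocks of $t$ in turn gives
\[
(c_t,g_t)=\delta_{e_k}\circ\dots\circ\delta_{e_1}(\mathrm{id},\BOS).
\]
The token $x_t$ is the second component of $\mathrm{step}(c_t,g_t)$. So the maps $\delta_e$ are the transitions of the required automaton.
\end{proof}

The proof uses only that summaries range over a finite set and are merged along the pairwise tree. It therefore also covers wider accumulators, compensated additions and division by $D$ after the summation.

\subsection{From automata to transformers}\label{sec:converse}

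For $n\ge1$, let $\nu(n)$ be the least exponent of $n$, and call $\pi(n)=n-2^{\nu(n)}$ the \textbf{parent} of $n$. This makes $\N$ a tree with root $0$. Along the path from the root to $n$, the values of $\nu$ are the exponents of $n$ in decreasing order. To run an exponent automaton, we must therefore recover at time $n$ the state that it had at time $\pi(n)$. We do this with an intermediate model that is weak enough to be implemented by float addition.

A \textbf{register machine} has finitely many control states and finitely many \textbf{registers}. Each register holds one bit at each node of the tree. The root has a written $1$ in every register, and $C(0)$ is the initial control state. Step $n\ge1$ has three parts.
\begin{enumerate}
\item Using only $C(n-1)$, the machine chooses for each register one of the instructions \emph{write $0$}, \emph{write $1$} and \emph{copy}.
\item Node $n$ receives the written bit or, for a copy, the bit of $\pi(n)$.
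\item The control state $C(n)$ is computed from $C(n-1)$ and the bits of $n$.
\end{enumerate}
The machine is \textbf{safe} if it never writes $0$ at a node whose parent holds a \emph{copied} $1$ in the same register.

\begin{restatable}{lemma}{machinelem}\label{lem:machine}
Let $r\ge3$ and let $(Q,q_0,\delta)$ be a deterministic finite automaton over $\Z_r$. Put $q(0)=q_0$ and $q(n)=\delta(q(\pi(n)),\nu(n)\bmod r)$. There is a safe register machine, with a number of control states polynomial in $|Q|$ and $r$, such that $C(n)$ determines $q(n)$ for every $n$.
\end{restatable}
\begin{proof}
(Sketch.) The machine cannot simply write $q(n)$ at $n$, because it must write before it learns anything about $\pi(n)$. Instead it predicts that the carry from $n-1$ to $n$ runs up to the first gap between exponents that is visible modulo $r$. The prediction fails only when the carry stops at a gap whose length is divisible by $r$. Each node is stamped with the data on which its prediction was based. A case analysis shows that the stamp of the parent can be read safely and is enough to repair a failed prediction. Five rotating banks of registers restore the data needed for the next prediction. Details are in Appendix~\ref{app:machine}.
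\end{proof}

\begin{restatable}{lemma}{floatlem}\label{lem:float}
Fix a standard format with saturating or mixed arithmetic, a safe register machine and a power of two $K\ge4$. There is a transformer with greedy decoding and a single non-zero attention head, which attends uniformly, such that $x_{Kn+j}$ determines $j$ and $C(n)$ for all $n\in\N$ and $0\le j<K$.
\end{restatable}
\begin{proof}
(Sketch.) Encode the instruction at node $n$ as $f(n)\in\{0,1,2\}$, and let the values of the $n$th group of $K$ tokens add up to $f(n+1)-f(n)$. Up to a common factor, the sums $B_i$ in \eqref{eq:spine} are then the differences of $f$ along the path to the current node. We send a large float with odd significand through them. It absorbs the differences $0$ and $\pm1$. The first difference $\pm2$ causes a tie and moves it to an even neighbour, where it stays. The direction of this move reveals the copied bit. The next token is the sibling of the large float in the summation tree and cancels it exactly. Details are in Appendix~\ref{app:float}.
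\end{proof}

\mainthm*
\begin{proof}
The B\"uchi--Elgot--Trakhtenbrot theorem \cite{buchi} states that a language of finite words is regular iff it is definable in monadic second-order logic. For a suitable $r$, membership of $e$ in each of finitely many ultimately periodic sets is determined by $\langle e\rangle_r$. Conversely, each set $\{e:\langle e\rangle_r=i\}$ is ultimately periodic. Thus (2) and (3) are equivalent. Lemma~\ref{lem:upper} gives (1)$\Rightarrow$(2).

Assume (2), with modulus $r\ge3$, and put $K=2^r$. If $t=Kn+j$ with $j<K$, then the exponents of $t$ are those of $n$ increased by $r$, followed by those of $j$. Restrict the automaton to the letters $r,\dots,2r-1$ and identify these with $\Z_r$. Then $u_t$ is determined by $q(n)$ and $j$. By Lemmas~\ref{lem:machine} and~\ref{lem:float}, there is a transformer for which $x_t$ determines both.
\end{proof}

The transformer of Lemma~\ref{lem:float} stores an initial segment of its output in its vocabulary, in order to wait until the softmax denominator has stopped changing. The length of this segment depends on the format. Over any realistic number of tokens, neither the stored segment nor a special arithmetic is needed. The following is proved in Appendix~\ref{app:float}.

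\begin{proposition}\label{prop:ieee}
Let $\bu$ be computed by an exponent automaton with $s$ states and modulus $r$. Consider binary32 with a correctly rounded exponential, overflow to infinity and all attention sums pairwise. There is a transformer with a vocabulary of size polynomial in $s$ and $2^r$ such that a coding of its output agrees with $\bu$ on the first $2^{120}$ letters.
\end{proposition}

\subsection{Automaticity and periodicity}

The $t$th letter of the \textbf{Thue--Morse sequence} is the parity of the number of ones in the binary expansion of $t$. For the \textbf{Rudin--Shapiro sequence}, one counts the occurrences of $11$ instead. Both are $2$-automatic, and neither is ultimately periodic \cite{as}.

\maincor*
\begin{proof}
An automaton that reads $t$ from its least significant digit can keep track of $\langle e\rangle_r$ and of the composition of the transitions for the exponents seen so far. Hence the outputs are $2$-automatic. The Thue--Morse sequence is computed by an exponent automaton with two states. For any $r$, an exponent automaton of modulus $r$ reads the same word for $2^{r+1}+2^r$ and for $2^{2r+1}+2^r$, whereas the Rudin--Shapiro sequence differs at these positions.

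For ternary summation, \eqref{eq:spine} holds with one term $B_i$ for each non-zero ternary digit of $t$. A digit $d$ at exponent $e$ contributes the merge of $d$ consecutive blocks of length $3^e$. If a block of length $3^{e+1}$ starts in context $c$ and its first two thirds have summaries $z$ and $z'$, then its thirds start in contexts $c$, $c\cdot z$ and $c\cdot(z\oplus z')$. So the behaviour of $\square^{3^e}$ determines both the behaviour of $\square^{3^{e+1}}$ and the change of state for each digit at exponent $e$. As in Lemma~\ref{lem:upper}, these changes are ultimately periodic in $e$, and the output is $3$-automatic. By Cobham's theorem \cite{cobham}, a sequence that is both $2$-automatic and $3$-automatic is ultimately periodic.
\end{proof}

\section{Eliminating autoregression after a prompt}\label{sec:prompts}

Fix a prompt of length $m$. For $2^e\ge m$, let $\gamma^{(e)}$ be the behaviour of the prompt padded with $\square$ to length $2^e$. With $\beta^{(e)}$ as in Lemma~\ref{lem:upper}, we have
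\begin{equation}\label{eq:double}
(\gamma^{(e+1)},\beta^{(e+1)})=(\gamma^{(e)}*\beta^{(e)},\ \beta^{(e)}*\beta^{(e)}).
\end{equation}
Thus doubling the length of the text is one application of a fixed map on the finite set $\cB^2$.

\linearthm*
\begin{proof}
Start from the least $e$ with $2^e\ge m$. The orbit under \eqref{eq:double} takes all of its values within $|\cB|^2$ steps. By Lemma~\ref{lem:beh}, $\gamma^{(e)}$ determines which tokens are generated before position $2^e$. Hence $C=2^{|\cB|^2+1}$ works, for every encoder input.

For the second claim, we construct a transformer that waits until a carry reaches the last block of the prompt and then tests whether this carry runs through all the remaining blocks. No transformer can predict the outcome, since the context does not reveal the gaps between the blocks. Details are in Appendix~\ref{app:linear}.
\end{proof}

\decidethm*
\begin{proof}
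Since $\beta^{(e)}$ is ultimately periodic in $e$, the behaviours of the blocks of $t$ can be obtained by evaluating $*$ only on those of their aligned sub-blocks that meet the prompt. There are $O(m+\log t)$ of these. Applying the behaviours in turn gives the state in position $t$, and hence the token.

Let $\eta$ be a homomorphism to a finite monoid that recognizes $R\square^*$. Let $X_e$ be the set of pairs $(\beta,\eta(v))$, where $v$ ranges over $(\Sigma\cup\{\square\})^{2^e}$ and $\beta$ is the behaviour of $v$. The set $X_{e+1}$ consists of the componentwise products of two elements of $X_e$. We can therefore compute $(X_e,\beta^{(e)})$ for $e=0,1,\dots$ until a value repeats. This lists all pairs $(\gamma^{(e)},\beta^{(e)})$ that arise from prompts in $R$. For each of them, iterating \eqref{eq:double} until it cycles shows whether $\EOS$ is generated.

For equivalence, run $T$ and $T'$ side by side, with pairs of summaries and pairs of tokens. Section~\ref{sec:upper} applies to this product without change. The list of token pairs in order of first occurrence shows whether an unequal pair occurs before any $(\EOS,\EOS)$.
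\end{proof}

\section{Conclusion}

We have characterized, up to codings and for saturating or mixed arithmetic, the sequences that floating-point transformers without positional encodings generate under pairwise summation. They form a class strictly between the ultimately periodic and the $2$-automatic sequences. Of the two conclusions of \cite{source} about generation, periodicity depends on the order of summation. The elimination of autoregression survives, with support logic describing the output. After a prompt, the number of generated tokens that can be useful rises from constant to linear.

\paragraph{Limitations.}
The work is theoretical and does not suggest that trained models use rounding in this way. The characterization allows a coding, which hides bookkeeping carried by the tokens. If the denominator is summed pairwise and overflows to infinity, then all our upper bounds hold, but for the converse we prove only Proposition~\ref{prop:ieee}. We treat the tree that pairs neighbours. Trees that pair distant positions or are rebuilt as the text grows are not covered, and actual kernels combine several orders. Positional encodings, random sampling and an exact description of the recognized prompt languages are also outside our scope.

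\appendix

\section{Proofs for Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

We begin with some facts about the tree. The \textbf{class} of $n\ge1$ is $\ell(n)=\nu(n)\bmod r$, and the root has a special class outside $\Z_r$. A node $n\ge1$ is \textbf{tight} if $\ell(\pi(n))=\ell(n)+1$. The root and its children are not tight. The \textbf{datum} $d(n)$ consists of $q(n)$, $\ell(n)$ and a bit saying whether $n$ is tight. We write $\ell(d)$ for the class in a datum $d$. There is a fixed function $F$ such that
\[
d(n)=F(d(\pi(n)),\ell(n))\qquad\text{for all } n\ge1.
\]

For $n\ge1$, the \textbf{head} $h(n)$ is the first node among $n,\pi(n),\pi^2(n),\dots$ that is not tight. It is never the root. The nodes $n,\pi(n),\dots,h(n)$ form the \textbf{run} of $n$, and $a(n)=\pi(h(n))$ is the \textbf{anchor} of $n$. The \textbf{rank} is given by $\rho(0)=0$ and $\rho(n)=\rho(a(n))+1$. The \textbf{record} of $n$ is
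\[
I(n)=\bigl(\rho(n)\bmod 5,\ d(a(n)),\ \ell(h(n))\bigr),
\]
and $I(0)$ is a dummy record with first entry $0$. All nodes in the run of $n$ have the same anchor, rank and record. First entries of records are always read modulo $5$.

Let $n\ge2$ be even, and put $x=n-1$ and $i=\rho(x)$. The path from $x$ towards the root begins with the nodes $n-2^j$ for $j=0,\dots,\nu(n)-1$, and continues with $\pi(n)$. Since $\nu(n-2^j)=j$, each of these nodes $n-2^j$ is tight, except possibly the last one, which has class $\ell(n)-1$.

If the last one is not tight, then it is $h(x)$. In this case
\begin{equation}\label{eq:predict}
\pi(n)=a(x)\qquad\text{and}\qquad d(n)=F\bigl(d(a(x)),\ \ell(h(x))+1\bigr).
\end{equation}
If it is tight, then $\pi(n)$ lies in the run of $x$ and $\ell(n)=\ell(\pi(n))$, so $n$ is not tight. Thus $n$ is of exactly one of three kinds.
\begin{itemize}
\item A \textbf{join}: $\pi(n)=a(x)$ and $n$ is tight. Then $\rho(n)=i-1$, $I(n)=I(a(x))$ and $a(n)=a(\pi(n))$.
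\item A \textbf{replacement}: $\pi(n)=a(x)$ and $n$ is not tight. Then $\rho(n)=i$, $h(n)=n$ and $a(n)=a(x)$.
\item A \textbf{branch}: $\pi(n)$ is in the run of $x$. Then $\rho(n)=i+1$, $h(n)=n$, $a(n)=\pi(n)$ and $I(a(n))=I(x)$.
\end{itemize}

The \textbf{stamp} of an even node $n\ge2$ is $I(n-1)$. Other nodes have no stamp. By \eqref{eq:predict}, the datum of a join is determined by its stamp. The list above also gives the stamp of an even node $y\ge2$ in terms of $y$. It is $(\rho(y)+1,d(\pi(y)),\ell(y)-1)$ for a join, $(\rho(y),d(\pi(y)),\ell(y)-1)$ for a replacement, and $I(\pi(y))$ for a branch.

Now let $n\ge2$ be even with stamp $(i,d,k)$, and write $h=h(n-1)$ and $a=a(n-1)$. Thus $d=d(a)$ and $k=\ell(h)$. The parent $y=\pi(n)$ is even, and it is either $a$ or a node in the run of $n-1$. If $y$ is the root, then $y=a$. Otherwise exactly one of the following rows applies.
\begin{center}
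\begin{tabular}{clll}
\toprule
Row & The parent $y$ & Stamp of $y$ & Further facts\\
\midrule
1 & $y=a$, a join & $(i,\ d',\ \ell(d)-1)$ & $\ell(d')=\ell(d)+1$\\
2 & $y=a$, a replacement & $(i-1,\ \cdot\,,\ \ell(d)-1)$ & $d$ is not tight, and $I(a)$ ends in $\ell(d)$\\
3 & $y=a$, a branch & $(i-2,\ \cdot\,,\ \cdot\,)$ & \\
4 & $y=h$, a replacement & $(i,\ d,\ k-1)$ & \\
5 & $y=h$, a branch & $I(a)=(i-1,\ \cdot\,,\ \cdot\,)$ & $\ell(d)=k$\\
6 & $y\neq h$ in the run, a join & $(i+1,\ d(\pi(y)),\ \ell(y)-1)$ & $\ell(\pi(y))=\ell(y)+1$\\
\bottomrule
\end{tabular}
\end{center}

Let $G$ be the finite set of pairs $(\sigma,\tau)$ such that some node with stamp $\tau$ has a parent with stamp $\sigma$.

\begin{lemma}\label{lem:stamps}
For even $n\ge2$, the records $I(n-1)$ and $I(a(n-1))$, together with the stamp of $\pi(n)$ or its absence, determine the kind of $n$ and the data $d(\pi(n))$ and $d(n)$. Moreover, if $(\sigma,\tau)\in G$, then $(\tau,\sigma)\notin G$. In particular, $\sigma\ne\tau$.
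\end{lemma}
\begin{proof}
The first entry of the parent's stamp identifies the row, except that it confuses row 1 with row 4 and row 2 with row 5. The former two differ in the class of the middle entry. The latter two differ in whether the stamp equals $I(a)$. So the row is determined.

If $y=a$, then $d(y)=d$, and \eqref{eq:predict} gives $d(n)$, whose tightness bit separates joins from replacements. Otherwise $n$ is a branch and $d(n)=F(d(y),\ell(y))$. Here $d(y)=F(d,k)$ in rows 4 and 5. In row 6 the node $y$ is a join, so its stamp determines $d(y)$.

Suppose now that $(\sigma,\tau)$ and $(\tau,\sigma)$ both lie in $G$. From parent to child, the first entry of the stamp changes by $0,1,2,0,1,-1$ in rows 1 to 6, respectively. The two changes must add up to $0$ modulo $5$. This leaves two cases.

In the first case, both pairs come from rows 1 and 4. The class of the middle entry decreases by one in row 1 and is unchanged in row 4. As $r\ge3$, both pairs must come from row 4. But then the last entry increases by $2$ in total, which is not $0$ modulo $r$.

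In the second case, we may assume that $(\sigma,\tau)$ comes from row 6 and $(\tau,\sigma)$ from row 2 or row 5. In the notation of row 6, we have $\sigma=(i+1,d(\pi(y)),\ell(y)-1)$ and $\tau=(i,d,\ell(h))$. Row 5, applied to a child with stamp $\sigma$, would give $\ell(\pi(y))=\ell(y)-1$. This contradicts $\ell(\pi(y))=\ell(y)+1$, since $r\ge3$. Row 2 would say that $\pi(y)$ is not tight and that $\tau$ ends in $\ell(\pi(y))-1$. As $y$ is a tight node of the run, the first statement gives $\pi(y)=h$. The second then contradicts the fact that $\tau$ ends in $\ell(h)$.
\end{proof}

We can now construct the machine.

\machinelem*
\begin{proof}
The control state is
\[
C(n)=\bigl(n\bmod 2,\ d(n),\ I(n),\ I(a(n))\bigr),
\]
with a dummy last entry for $n=0$. It takes polynomially many values and determines $q(n)$.

\paragraph{Odd steps:} The machine writes $1$ in all registers, which is safe. We have $\pi(n)=n-1$ and $d(n)=F(d(n-1),0)$. If $n$ is tight, then both records stay the same. Otherwise $I(n)=(\rho(n-1)+1,d(n-1),0)$ and $I(a(n))=I(n-1)$. So $C(n-1)$ determines $C(n)$.

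For the rest of the proof, let $n\ge2$ be even, $x=n-1$ and $i=\rho(x)$. All instructions below depend only on $C(x)$.

\paragraph{Reading the parent's stamp:} There is one register for each $(\sigma,\tau)\in G$. In this register, a node copies if its stamp is $\tau$, writes $0$ if its stamp is $\sigma$, and writes $1$ otherwise. This is safe, because by Lemma~\ref{lem:stamps} a node with stamp $\sigma$ never has a parent with stamp $\tau$.

Suppose that $n$ has stamp $\tau$. Its parent does not have stamp $\tau$, so the parent's bit in the register $(\sigma,\tau)$ was written. Hence $n$ receives $0$ there iff the parent has stamp $\sigma$. If $n$ receives $1$ in all registers of the form $(\sigma,\tau)$, then the parent is the root. Thus the machine learns the stamp of $\pi(n)$ or its absence.

\paragraph{Restoring the anchor's record:} There are five further banks of registers, indexed by $\Z_5$, each large enough to hold a record in binary. At node $n$, the machine
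\begin{itemize}
\item writes $I(x)$ in bank $i$,
\item writes $I(a(x))$ in bank $i-1$,
\item copies bank $i-2$, and
\item writes ones in the remaining two banks.
\end{itemize}
We claim that every even node $n\ge2$ holds $I(a(n))$ in bank $\rho(n)-1$. For a branch, this is bank $i$, and $I(a(n))=I(x)$. For a replacement, it is bank $i-1$, and $a(n)=a(x)$. For a join, it is bank $i-2$, which is copied from the parent. That parent is an even non-root node with the same rank and anchor as $n$, so the claim follows by induction.

To check safety, let $y=\pi(n)$. The root copies nothing, so assume $y\ge2$. The only bank copied at $y$ is $\rho(y-1)-2$. We have $\rho(y)\in\{i-1,i\}$ and $|\rho(y-1)-\rho(y)|\le1$, so this bank is one of $i-4,\dots,i-1$. In particular, it is not bank $i$. It is bank $i-1$ only if $\rho(y)=i$, that is, if $y$ lies in the run of $x$. In that case $y$ holds $I(a(y))=I(a(x))$ there, which is exactly the word written at $n$. So no $0$ is written at a node whose parent holds a copied $1$.

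\paragraph{Updating the control state:} By Lemma~\ref{lem:stamps}, the machine obtains the kind of $n$, as well as $d(\pi(n))$ and $d(n)$. The kind gives $\rho(n)$ modulo $5$. For a join, $I(n)=I(a(x))$. For the other two kinds, $I(n)=(\rho(n),d(\pi(n)),\ell(n))$. Finally, $I(a(n))$ is read from bank $\rho(n)-1$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:float} and Proposition~\ref{prop:ieee}}\label{app:float}

Let $f\colon\N\to\{0,1,2\}$. A \textbf{jump} is a node $y\ge1$ with $|f(y)-f(\pi(y))|=2$. We say that $f$ is \textbf{on} at $n$ if the path from the root to $n$, including $n$, contains a jump and its last jump $y$ has $f(y)=2$. Otherwise $f$ is \textbf{off} at $n$. Put
\[
P=2^{p+1}+12=4(2^{p-1}+3).
\]

\begin{lemma}\label{lem:probe}
Fix a standard format, a float $w\le1$ that is a power of two, and a power of two $K$. Let $z_0,\dots,z_{Kn}$ be floats such that $z_{Kn}=Pw$ and, for each $j<n$, the pairwise sum over $[Kj,K(j+1))$ is $(f(j+1)-f(j))w$. Then the pairwise sum of the whole list is $(P+4)w$ if $f$ is on at $n$, and it is $Pw$ or $(P-4)w$ otherwise.
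\end{lemma}
\begin{proof}
The numbers $0$, $\pm w$ and $\pm2w$ are floats. By induction on its length, every aligned block $[Kj,Kj')$ with $j'\le n$ therefore has the exact sum $(f(j')-f(j))w$. So \eqref{eq:spine} starts from $Pw$ and adds the numbers $(f(y)-f(\pi(y)))w$ for $y=n,\pi(n),\dots$, in this order.

The floats in $[2^{p+1}w,2^{p+2}w]$ are exactly the multiples of $4w$, since this interval lies between $2^{1-E}$ and $2^E$. As $p\ge4$, the interval contains $(P\pm8)w$. The float $Pw$ has an odd significand, and its neighbours $(P\pm4)w$ have even ones. Consequently, adding $0$ or $\pm w$ leaves $Pw$ unchanged, whereas adding $\pm2w$ is a tie that gives $(P\pm4)w$. Adding any of $0,\pm w,\pm2w$ leaves both $(P+4)w$ and $(P-4)w$ unchanged. The result is thus decided by the jump closest to $n$.
\end{proof}

\floatlem*
\begin{proof}
We give each register one coordinate of the value vectors.

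\paragraph{Encoding a register:} Put $f(n)=0$ if $1$ is written at $n$, $f(n)=1$ if $0$ is written, and $f(n)=2$ if $n$ copies. We claim that $f$ is on at $n$ iff $n$ holds a copied $1$. This is true at the root. Assume that it is true at $y=\pi(n)$.
\begin{itemize}
\item Let $f(n)=2$. If $f(y)=0$, then $n$ is a jump, $f$ is on, and $n$ copies $1$. If $f(y)=1$, then $f$ stays off and $n$ copies $0$. If $f(y)=2$, then $n$ inherits both the status and the bit of $y$.
\item Let $f(n)=0$. If $f(y)=2$, then $n$ is a jump and $f$ is off at $n$. Otherwise $f$ is off at $y$ and stays off.
\item Let $f(n)=1$. By safety, $f$ is off at $y$. It stays off, since $n$ is not a jump.
\end{itemize}
Thus $C(n)$ is determined by $C(n-1)$ and the set of registers that are on at $n$.

\paragraph{The weights:} Set the query and key matrices to zero. In position $t$, all weights are equal to the rounding of $1/D$, where $D$ is a float sum of $t+1$ ones. Let $n_0=2^{E+1}$ and $t\ge n_0$. In mixed arithmetic, $D=2^p$, because $2^p+1$ is a tie that rounds to $2^p$. The weight is then $w=2^{-p}$. In saturating arithmetic, $D=\Omega=2^{E+1}(1-2^{-p})$. The number $1/\Omega$ is within $2^{-E-p}$ of the float $2^{-E-1}$, and the floats there are $2^{2-E-p}$ apart. The weight is then $w=2^{-E-1}$. In both cases, the weight is a fixed power of two for all $t\ge n_0$.

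\paragraph{The tokens:} The intended output is
\[
x_{Kn+j}=\bigl(j,\ C(n-1),\ C(n),\ \min(n,n_0)\bigr),
\]
where $C(-1)$ is arbitrary. The vocabulary consists of these finitely many tuples, $\BOS$ and $\EOS$. Such a tuple determines $f(n)$ and $f(n+1)$ for every register. We define its value in the coordinate of that register to be
\[
\begin{cases}
-P&\text{if } j=0 \text{ and } n\ge1,\\
f(n+1)-f(n)&\text{if } j=1,\\
P&\text{if } j=K-1,\\
0&\text{otherwise.}
\end{cases}
\]
The special tokens have value $0$. A one-hot embedding and a suitable value matrix produce these values exactly.

Recall that $y_t=x_{t-1}$. For $n\ge1$, the values in $[Kn,K(n+1))$ are therefore $P$, $-P$, $f(n+1)-f(n)$ and then zeros. For $n=0$, the first two values are $0$ instead. The first two products cancel in the first round of the summation. Hence Lemma~\ref{lem:probe} applies in each position $Kn$ with $n>n_0$, and the head shows which registers are on at $n$.

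In every position, each output of the head has absolute value at most $2^{p+2}$. Indeed, the cancellation and the exact block sums work for any common weight in $[0,1]$. The output thus arises from a number of absolute value at most $P$ by adding numbers of absolute value at most $2$. Rounding is monotone and $2^{p+2}+2$ rounds to $2^{p+2}$, which gives the bound.

\paragraph{Choosing the next token:} The current token determines the intended next token, except in the positions $Kn$ with $n>n_0$. These positions can be recognized from the current token, which has first entry $K-1$ and last entry $n_0$. In them, the next token is determined by the current token and the set of registers that are on.

We write the output of the head to unused coordinates and set all other attention matrices to zero. For each output coordinate $o$, successive MLPs compute
\[
\ReLU\bigl(4w-\ReLU((P+4)w-o)\bigr)\in[0,4w]
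\]
and scale it by $1/(4w)$, using at most two multiplications by powers of two. No overflow occurs, and the result lies in $[0,1]$. In the positions $Kn$ with $n>n_0$, it is $1$ if the register is on and $0$ if it is off.

Further MLPs compute the gates $b\mapsto1-b$ and $(b,b')\mapsto\ReLU(b+b'-1)$, each into an unused coordinate, so the residual connections do not interfere. One gate of the second kind sets the previous result to $0$ in all other positions. From then on all inputs are bits, on which the gates are exact. A Boolean circuit now gives the one-hot vector of the next token, and the final linear map projects onto it. By induction on $t$, greedy decoding generates the intended sequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ieee}]
Replace $r$ by $3r$ if $r<3$, and use the same construction with $K=2^r$ and $n_0=1$. Change the head so that $\BOS$ has score $0$ and every other token has score $-103$. In binary32, $e^{-103}\approx1.32\cdot2^{-149}$ rounds to the least positive float $w=2^{-149}$. For $t<2^{120}$, every partial sum of the denominator that omits position $0$ is at most $2^{-29}$, and adding such a number to $1$ gives $1$. Thus $D=1$. The token $\BOS$ has value $0$, and every other position has weight exactly $w$. So Lemma~\ref{lem:probe} applies in every position $Kn$ with $0<Kn<2^{120}$. The bound on the vocabulary follows from Lemma~\ref{lem:machine}.
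\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:linear}}\label{app:linear}

We first construct the transformer. Consider the prompts $v_N=\BOS\,a^{4N-2}\,\#$ of length $4N$, where $a$ and $\#$ are tokens and $N\ge2^{E+1}$. We use uniform attention, $K=4$ and two value coordinates, which encode the functions
\[
f_1(n)=\begin{cases}0&\text{if } n=0,\\ 1&\text{if } 1\le n\le N,\\ 2&\text{if } n>N,\end{cases}
\qquad\qquad
f_2(n)=\begin{cases}1&\text{if } n<N,\\ 0&\text{if } n=N,\\ 2&\text{if } n>N.\end{cases}
\]
To this end, give $\BOS$, $a$ and $\#$ the values $(1,0)$, $(0,0)$ and $(0,-1)$. The first four generated tokens have the values $(P,P)$, $(-P,-P)$, $(1,2)$ and $(0,0)$. Each later group of four has the values $(P,P)$, $(-P,-P)$, $(0,0)$ and $(0,0)$. By Lemma~\ref{lem:probe}, in each position $4n$ with $n>N$ the transformer learns which of $f_1$ and $f_2$ are on at $n$.

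For $n>N$, the function $f_2$ is on iff $N$ lies on the path to $n$. The function $f_1$ is on iff this path contains no node from $\{1,\dots,N\}$. The transformer waits for the first $n>N$ at which $f_2$ is off, which is $n=N+2^{\nu(N)}$. It then accepts if $f_1$ is on, and otherwise produces $\EOS$. The MLPs are built as in Lemma~\ref{lem:float}. All proper ancestors of this $n$ are smaller than $N$. Hence $v_N$ is accepted iff $N+2^{\nu(N)}$ is a power of two.

Let $L$ be the language that this transformer recognizes, and let $T$ be any transformer with pairwise summation that recognizes $L$. Let $\alpha_e$ and $\lambda_e$ be the behaviours in $T$ of $\BOS\,a^{2^e-1}$ and $a^{2^e}$. Then
\[
(\alpha_{e+1},\lambda_{e+1})=(\alpha_e*\lambda_e,\ \lambda_e*\lambda_e),
\]
so there is a $k\ge1$ such that $\alpha_{e+k}=\alpha_e$ for all large $e$.

For large $j$, put $N=2^{j+1}+2^j$ and $N'=2^{j+1+k}+2^j$. Then $v_N\in L$ and $v_{N'}\notin L$. Each of the two prompts consists of two aligned blocks. Their first blocks have the same behaviour $\alpha_{j+3}=\alpha_{j+3+k}$, and their second blocks are the same word of length $2^{j+2}$. By Lemma~\ref{lem:beh}, the first generated position has the same state after both prompts. In both cases an aligned block of length $2^{j+2}$ starts there, so the first $2^{j+2}$ generated tokens coincide. As $T$ does not accept $v_{N'}$, it cannot accept $v_N$ within these $2^{j+2}=|v_N|/3$ tokens. \qed

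\end{document}
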